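# Lighthouse fields, lighthouse measures and exact extrapolation of textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lighthouse field is a planar anisotropic fractional Brownian field whose spectral density is carried by a double cone. Assuming that the cone is not the whole plane, we ask where the field is known exactly once it has been observed, without noise, on an arbitrarily small neighbourhood of a compact set $K$. We prove that a point is left undetermined if and only if it lies in the support of a non-negative tempered measure which has its spectrum in the cone and whose support avoids $K$. The answer is therefore independent of the Hurst index. It rests on a result of independent interest: the support of any tempered distribution with spectrum in the cone is also the support of such a non-negative measure. We compute the determined region for a convex patch, and for a configuration of three disjoint parallelograms adapted to the cone. The latter can determine an island, disconnected from all the observations. Finally, let the field be sampled with mesh $1/N$ in a bounded open set. At an exterior point determined by a compact part of that set, the kriging variance has exact order $(\log N)^{-2H}$.

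**Keywords:** Gaussian field, Anisotropy, Lighthouse measure, Kriging, Inpainting, Polynomial hull.

**Mathematics Subject Classification.** Primary: 60G25, 60G60. Secondary: 62M40, 32E20, 42B10.

## 1. Introduction

Anisotropic fractional Brownian fields [10] are a standard model for rough oriented textures. The simplest ones, the elementary fields of [8], are obtained by restricting the spectral density of the fractional Brownian field to a double cone of half-angle $\delta$. Biermé, Carré, Lacaux and Launay [7] estimate their parameters from the monogenic signal. They name them *lighthouse fields*, after Meyer's lighthouses [19, 2], which are non-negative measures with spectrum in a double cone. In [7] this is only an analogy: the field takes both signs, and the measures play no further part.

Besides estimation, a texture model serves to fill in the parts of an image that were not observed. For the isotropic fractional Brownian field this can never be done exactly at a positive distance from the data, by strong local nondeterminism [20]. For a lighthouse field it can. In this paper we ask *which points are determined by a given piece of the texture*, and we show that the answer is given by the measures after which the field was named. A point is undetermined exactly when a lighthouse measure passes through it and avoids the data. Here the term is taken in the wide sense recalled in [7]: unlike Meyer, we do not require the support to have zero area.

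Three lines of earlier work are close to this question.

In probability, Lachièze-Rey [16] relates perfect interpolation to Fourier uniqueness pairs. He shows in particular that a spectral gap allows a stationary field to be recovered inside a strictly convex cone from its values outside. The observed set is then unbounded, whereas ours is compact.

In quantum field theory, the vanishing sets of distributions with spectrum in a double cone are a classical subject. The double cone theorem of Borchers and Vladimirov [11, 21] propagates zeros away from a timelike segment. The Jost–Lehmann–Dyson representation [15, 12] treats the region between two spacelike surfaces by means of the hyperboloids that avoid it. In two dimensions, our criterion covers every compact set, and hyperbolas do not suffice in this generality (Remark 3.3).

In function theory, lighthouse measures are the planar counterpart of the positive pluriharmonic measures on the torus, whose supports are studied in [18, 6]. The closest result is due to Bergqvist [6, Theorems 5 and 6]: a compact subset of the two-torus that carries no non-zero positive pluriharmonic measure carries no signed one either. This global statement does not decide our question, since distant straight lines always provide positive measures that avoid the data. We need, and prove, a local statement: the positive measure can be made to pass through every point of the support of the signed object.

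To our knowledge, this support theorem, the criterion, the exact three-patch solution and the extrapolation rate are new.

Section 2 sets out the model and the measures. Section 3 states the support theorem and the criterion. Section 4 computes the determined region in two cases, and Section 5 gives the rate of extrapolation from pixels. The proofs are gathered in the Appendix.

## 2. Lighthouse fields and lighthouse measures

Throughout, $H\in(0,1)$, $\delta\in(0,\pi/2)$ and $\alpha_0\in\mathbb R$ are fixed. With $\Theta(\alpha)=(\cos\alpha,\sin\alpha)$, set
$$\mathcal C=\{r\Theta(\alpha):\ r\in\mathbb R,\ |\alpha-\alpha_0|\le\delta\}.$$
The Fourier transform is $\widehat u(\xi)=\int e^{-ix\cdot\xi}u(x)dx$. The *spectrum* of a tempered distribution is the support of its Fourier transform.

### 2.1. The determined region

The lighthouse field is the centered Gaussian field $X$ with covariance
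$$\mathbb E\big(X(x)X(y)\big)=\int_{\mathcal C}(e^{ix\cdot\xi}-1)(e^{-iy\cdot\xi}-1)\,|\xi|^{-2H-2}d\xi .$$
For a non-empty set $A\subset\mathbb R^2$, the ordinary kriging error at $x$ is
$$\varepsilon(x\,|\,A)=\inf\Big\{\Big\|X(x)-\sum_{j=1}^n c_jX(y_j)\Big\|_{L^2}:\ n\ge1,\ y_j\in A,\ \sum_j c_j=1\Big\}.$$
It is invariant under a common translation of $x$ and $A$. If $0\in A$, its square is the conditional variance of $X(x)$ given $(X(y))_{y\in A}$.

**Definition 2.1.** *The region determined by a non-empty compact set $K$ is*
$$\mathcal D(K)=\{x\in\mathbb R^2:\ \varepsilon(x\,|\,V)=0\ \text{for every open set } V\supset K\}.$$

### 2.2. Lighthouse measures

**Definition 2.2.** *A lighthouse measure is a non-negative tempered Radon measure on $\mathbb R^2$ whose spectrum is contained in $\mathcal C$.*

It is convenient to locate a point $x$ by its *cone coordinates*
$$a=x\cdot\Theta(\alpha_0+\delta),\qquad b=x\cdot\Theta(\alpha_0-\delta).$$
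If $\xi=s\Theta(\alpha_0+\delta)+t\Theta(\alpha_0-\delta)$, then $x\cdot\xi=sa+tb$ and $\mathcal C=\{st\ge0\}$. We write $\mathbb H^+$ and $\mathbb H^-$ for the open upper and lower complex half-planes. The following examples are classical.

**Proposition 2.3.** *Each of the following sets is the support of a lighthouse measure:*

(i) *a straight line whose normal lies in $\mathcal C$;*

(ii) *the graph $\{b=\phi(a)\}$ of a real rational function such that $\phi(\mathbb H^+)\subset\mathbb H^-$.*

*Proof.* See Appendix. □

Case (ii) includes the hyperbolas $(a-a')(b-b')=c$ with $c>0$.

## 3. Characterization of the determined region

We first show that a sign constraint does not restrict the possible supports.

**Theorem 3.1.** *Let $T$ be a real or complex tempered distribution on $\mathbb R^2$ with spectrum in $\mathcal C$. There exists a lighthouse measure $\mu$ such that $\operatorname{supp}\mu=\operatorname{supp}T$.*

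*Proof.* See Appendix. □

This leads to our main result.

**Theorem 3.2.** *Let $K\subset\mathbb R^2$ be a non-empty compact set and let $x\in\mathbb R^2$. Then $x\notin\mathcal D(K)$ if and only if there exists a lighthouse measure $\mu$ such that*
$$x\in\operatorname{supp}\mu\qquad\text{and}\qquad\operatorname{supp}\mu\cap K=\emptyset .$$
*In particular, $\mathcal D(K)$ does not depend on $H$.*

*Proof.* See Appendix. □

**Remark 3.3.** Lines and the hyperbolas above are not enough in Theorem 3.2. In cone coordinates, let $\Gamma$ be the graph of $a\mapsto 1/a-a$, let $x=(1,0)\in\Gamma$, and set
$$K_\tau=\{y:\ |y-x|\le1,\ \operatorname{dist}(y,\Gamma)\ge\tau\}.$$
Then $x\notin\mathcal D(K_\tau)$ by Proposition 2.3. Suppose that, for arbitrarily small $\tau$, one of these lines or hyperbolas passed through $x$ and avoided $K_\tau$. Normalizing its equation and letting $\tau\to0$, we would obtain a non-zero polynomial $c_0+c_1a+c_2b+c_3ab$ vanishing at a point of $\Gamma$ on each circle $|y-x|=r\le1$. Substituting $b=1/a-a$ shows that there is no such polynomial.

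## 4. Shape of the determined region

### 4.1. A convex patch

For a convex patch, straight lines decide the question.

**Proposition 4.1.** *If $K$ is non-empty, compact and convex, then*
$$\mathcal D(K)=\{x:\ \text{every line through } x \text{ with normal in } \mathcal C \text{ meets } K\}.$$

*Proof.* See Appendix. □

The inclusion $\supset$ is the probabilistic form of the double cone theorem [11, 21], of which our method gives a short proof. For example, a disc of radius $R$ determines the convex hull of itself and of the two points at distance $R/\sin\delta$ from its center in the direction of the stripes. For $\delta=\pi/64$, one of the values simulated in [7], this distance exceeds $20R$.

### 4.2. Three patches and an island

Disjoint patches can together determine points that none of them determines alone. Let $a_1<a_2<a_3<a_4$ and $b_1<b_2<b_3<b_4$, and put
$$I_1=[a_1,a_2],\quad I_2=[a_3,a_4],\quad J_1=[b_1,b_2],\quad J_2=[b_3,b_4].$$
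In cone coordinates, we observe three of the four parallelograms $I_k\times J_l$:
$$K=(I_1\times J_1)\cup(I_1\times J_2)\cup(I_2\times J_1).\tag{1}$$
By Proposition 4.1, each of them alone determines only itself. For $a\in I_2$, define
$$p_-(a)=\frac{(a_2-a_1)(a-a_3)}{(a_3-a_2)(a-a_1)},\qquad p_+(a)=\frac{(a_2-a_1)(a_4-a)}{(a_4-a_1)(a-a_2)} .$$
For $b\in J_2$, define $q_\pm(b)$ by the same formulas with $b,b_k$ in place of $a,a_k$.

**Theorem 4.2.** *For the set $K$ given by (1),*
$$\mathcal D(K)=K\cup\big\{(a,b)\in I_2\times J_2:\ p_-(a)q_-(b)\ge1\ \text{ and }\ p_+(a)q_+(b)\ge1\big\}.$$

*Proof.* See Appendix. □

The second set is an island: bands of undetermined points separate it from every observed patch.

**Remark 4.3.** Take $I_1=J_1=[-M,-1]$ and $I_2=J_2=[1,M]$. The product $p_-p_+$ is largest at $\sqrt M$, where both factors equal $(\sqrt M-1)^2/(2\sqrt M)$. Hence the island is non-empty if and only if $M\ge7+4\sqrt3$. For $M=16$ it contains a neighbourhood of the point $(4,4)$.

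## 5. Extrapolation from pixels

Let $U$ be a non-empty bounded open set. We now observe only the pixels
$$U_N=U\cap N^{-1}\mathbb Z^2,$$
the grid being taken in the original Cartesian coordinates. At a point of $U$, the kriging error is $O(N^{-H})$. Outside $\overline U$ it behaves as follows.

**Theorem 5.1.** *Let $x\notin\overline U$.*

(i) *If $x\in\mathcal D(K)$ for some compact set $K\subset U$, there exist $c,C>0$ such that, for all large $N$,*
$$c\,(\log N)^{-H}\le\varepsilon(x\,|\,U_N)\le C\,(\log N)^{-H}.$$

(ii) *If $x\notin\mathcal D(\overline U)$, then $\varepsilon(x\,|\,U_N)$ stays bounded away from zero.*

*Proof.* See Appendix. □

By shrinking the patches slightly, one sees that (i) applies to every interior point of $\mathcal D(\overline U)\setminus\overline U$ when $U$ is convex. When $U$ is the interior of (1), it applies to every point of the island at which both inequalities are strict. Logarithmic losses of this kind are familiar in unique continuation for the wave equation [17].

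## 6. Conclusion

For compact observation sets, the exact extrapolation of a lighthouse field is governed by the non-negative measures with the same spectral cone. The cone fixes the determined region, which may have components that contain no data. The Hurst index only affects the speed of recovery. This speed is logarithmic, so exact extrapolation is very ill-conditioned.

Our proof uses the fact that the complement of a planar double cone is again a double cone, and it does not cover circular cones in higher dimension. We also leave open whether measures with support of zero area suffice in Theorem 3.2.

## Appendix A. Proofs

Unless stated otherwise we work in cone coordinates, which changes norms only by constant factors. Let $Q=[0,\infty)^2$, so that $\mathcal C=Q\cup(-Q)$. We write $\mathbb T$ for the unit circle and $\mathbb D$ for the open unit disc. Constants $c,C>0$ may change from line to line.

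**The reproducing kernel space.** Let $\mathcal H$ be the space of functions $g(y)=c_0+\mathbb E(X(y)Z)$, where $c_0\in\mathbb R$ and $Z$ belongs to the closed linear span of $X$. It carries the seminorm $\|g\|=\|Z\|_{L^2}$. For any $o\in A$, the error $\varepsilon(x|A)$ is the distance from $X(x)-X(o)$ to the span of the $X(y)-X(o)$, $y\in A$. By Hilbert space duality,
$$\varepsilon(x\,|\,A)=\sup\{|g(x)|:\ g\in\mathcal H,\ \|g\|\le1,\ g=0\text{ on }A\}.\tag{2}$$
By the spectral representation of $X$, every $g\in\mathcal H$ has spectrum in $\mathcal C$ and satisfies
$$|g(y)-g(y')|\le C\|g\|\,|y-y'|^H.\tag{3}$$
Conversely, a real continuous $g\in L^2$ with spectrum in $\mathcal C$ belongs to $\mathcal H$ as soon as the integral below is finite, and
$$\|g\|^2\le C\int|\widehat g(\xi)|^2|\xi|^{2H+2}d\xi.\tag{4}$$

**Test functions.** Let $\mathcal T$ be the space of Schwartz functions whose spectrum is a compact subset of $\{s>0,\ t<0\}$. A real tempered distribution has spectrum in $\mathcal C$ if and only if it annihilates $\mathcal T$.

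The elements of $\mathcal T$ are entire and bounded on $\overline{\mathbb H^+}\times\overline{\mathbb H^-}$. Since $\mathcal T$ is stable under multiplication by polynomials, they decay there faster than any power.

*Proof of Proposition 2.3.* (i) The spectrum of the length measure on a line is the normal line through the origin.

(ii) For $\varphi\in\mathcal T$, the function $a\mapsto\varphi(a,\phi(a))$ is holomorphic on $\mathbb H^+$, extends continuously to the boundary, and is $O(|a|^{-2})$. Its integral over $\mathbb R$ therefore vanishes. So the image of Lebesgue measure under $a\mapsto(a,\phi(a))$ is a lighthouse measure. □

### A.1. Polynomial hulls

Set
$$\gamma(t)=\frac{t+i}{t-i},\qquad\kappa(a,b)=\big(1/\gamma(a),\gamma(b)\big).$$
The map $\kappa$ is biholomorphic from $\{a\ne-i,\ b\ne i\}$ onto $\{(z,w):z\ne1,\ w\ne1\}$. It sends $\mathbb H^+\times\mathbb H^-$ onto $\mathbb D^2$ and $\mathbb R^2$ onto $(\mathbb T\setminus\{1\})^2$, and it is $2$-Lipschitz on $\mathbb R^2$.

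To a closed set $S\subset\mathbb R^2$ we attach the compact set
$$E=\kappa(S)\cup\{(z,w)\in\mathbb T^2:\ z=1\text{ or }w=1\},$$
its polynomial hull
$$Y=\{\zeta\in\mathbb C^2:\ |P(\zeta)|\le\max_E|P|\text{ for every polynomial }P\}\subset\overline{\mathbb D}^2,$$
and the set
$$S^*=\{x\in\mathbb R^2:\ \kappa(x)\in\overline{Y\setminus\mathbb T^2}\}.$$
By the Hahn–Banach theorem, every $\zeta\in Y$ has a *representing measure*, that is, a probability $\sigma$ on $E$ with $\int P\,d\sigma=P(\zeta)$ for all polynomials $P$.

**Lemma A.1.** *If $x\in S^*$, there is a lighthouse measure $\mu$ with $x\in\operatorname{supp}\mu\subset S$ and $\int(1+|y|^2)^{-1}d\mu=1$.*

*Proof.* Let $\zeta=\kappa(\alpha,\beta)\in Y\setminus\mathbb T^2$ be close to $\kappa(x)$, with representing measure $\sigma$. We have
$$\sigma\{z=1\}=\lim_n\int\Big(\frac{1+z}2\Big)^nd\sigma=\lim_n\Big(\frac{1+\zeta_1}2\Big)^n=0,$$
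and likewise $\sigma\{w=1\}=0$. So $\sigma$ is the image under $\kappa$ of a probability $\nu$ on $S$.

For $\varphi\in\mathcal T$, the function $\varphi\circ\kappa^{-1}$, extended by $0$, is continuous on $\overline{\mathbb D}^2$ and holomorphic inside. It is thus a uniform limit of polynomials, and $\int\varphi\,d\nu=\varphi(\alpha,\beta)$. Consider
$$W(a,b)=(a-\alpha)(a-\bar\alpha)+(b-\beta)(b-\bar\beta).$$
This polynomial vanishes at $(\alpha,\beta)$, and it is positive on $\mathbb R^2$ because $(\alpha,\beta)\notin\mathbb R^2$. Since $W\varphi\in\mathcal T$, we get $\int\varphi W\,d\nu=0$. Hence $W\nu$ is a lighthouse measure with the same support as $\nu$.

Now take $\zeta^{(n)}\in Y\setminus\mathbb T^2$ converging to $\kappa(x)=(z_0,w_0)$. The representing measures satisfy
$$\int\big(|z-z_0|^2+|w-w_0|^2\big)d\sigma_n=4-2\Re\big(\bar z_0\zeta_1^{(n)}+\bar w_0\zeta_2^{(n)}\big)\longrightarrow0 .$$
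So every neighbourhood of $x$ is charged by some $\nu_n$. Let $\mu_n$ be the multiple of $W_n\nu_n$ with $\int(1+|y|^2)^{-1}d\mu_n=1$, and take $\mu=\sum_{n\ge1}2^{-n}\mu_n$. □

The next lemma is the main estimate. Its proof corrects a cut-off kernel by solving a $\bar\partial$ equation, as in approximation theory on totally real sets [14]. We use Hörmander's theorem [13, Theorem 4.4.2]: if $\Phi$ is plurisubharmonic on $\mathbb C^2$ and $\beta$ is a $\bar\partial$-closed $(0,1)$-form for which the right side below is finite, then $\bar\partial u=\beta$ has a solution with
$$\int|u|^2e^{-\Phi}(1+|\zeta|^2)^{-2}\le\int|\beta|^2e^{-\Phi}.\tag{5}$$
We also use the following consequence of the Bochner–Martinelli formula, valid for smooth $u$ on the ball $B=B(\zeta,\eta)$:
$$|u(\zeta)|\le C_\eta\big(\|u\|_{L^2(B)}+\sup_B|\bar\partial u|\big).\tag{6}$$

**Lemma A.2.** *Let $x\notin S^*$. There is $\eta>0$, and for each integer $m\ge0$ a constant $C$, with the following property. Let $g$ be a continuous function with spectrum in $\mathcal C$ such that $|g(y)|\le(1+|y|)^m$ everywhere and $|g(y)-g(x)|\le|y-x|^H$ for $|y-x|\le1$. Then, for all $\lambda\ge1$,*
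$$|g(x)|\le C\lambda^{-H}+Ce^{C\lambda}\sup\{|g(y)|:\ \operatorname{dist}(y,S)>\eta\}.\tag{7}$$

*Proof. Step 1: an orthogonality relation.* Let $\omega(a,b)=(a+i)^{-m-2}(b-i)^{-m-2}$, so that $g\omega$ is integrable. For a polynomial $P$, the function $\omega\cdot(P\circ\kappa)$ is a linear combination of products of negative powers of $a+i$ and $b-i$. Its spectrum lies in $\{s\ge0,\ t\le0\}$.

Take $\theta\in\mathcal T$ with $\theta(0)=1$. For $\tau>0$, the Schwartz function $\omega\cdot(P\circ\kappa)\cdot\theta(\tau\,\cdot)$ has spectrum disjoint from $\mathcal C=-\mathcal C$, so its integral against $g$ vanishes. Letting $\tau\to0$ and then summing Taylor series, we obtain
$$\int_{\mathbb R^2} g\,\omega\,(h\circ\kappa)=0\qquad\text{for every entire function } h.\tag{8}$$

*Step 2: a kernel and a weight.* As $x\notin S^*$, there is $r\in(0,1/4]$ such that $\kappa(y)\notin Y$ for every non-real $y\in\mathbb C^2$ with $|y-x|\le2r$. Let $\psi$ be a Schwartz function of integral $1$ with spectrum in the unit disc. It is entire and $|\psi(y)|\le Ce^{|\Im y|}$. Using the bilinear dot product on $\mathbb C^2$, set
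$$k_\lambda(y)=\lambda^2\psi(\lambda(y-x))\,e^{-\lambda(y-x)\cdot(y-x)} .$$
Then
$$|k_\lambda(y)|\le C\lambda^2\exp\big(\lambda(|\Im y|+2|\Im y|^2-|y-x|^2)\big).$$
Let $\Sigma=\{y\in\mathbb C^2: r\le|y-x|\le2r\}$ and $\Sigma'=\Sigma\cap\{|\Im y|\ge r^2/4\}$. We get
$$|k_\lambda|\le C\lambda^2e^{-\lambda r^2/2}\ \text{ on }\Sigma\setminus\Sigma',\qquad|k_\lambda|\le C\lambda^2e^{3\lambda/4}\ \text{ on }\Sigma'.\tag{9}$$

The compact set $\kappa(\Sigma')$ is disjoint from $Y$. Hence there are finitely many polynomials $P_j$ with $|P_j|\le1$ on $E$ and $\max_j|P_j|\ge e$ on $\kappa(\Sigma')$. The function
$$v=\max\big(0,\max_j\log|P_j|\big)$$
is continuous and plurisubharmonic. It vanishes on $E$ and is at least $1$ on $\kappa(\Sigma')$. Choose $\eta>0$ such that $v\le r^2/4$ within distance $3\eta$ of $E$. This choice does not depend on $m$.

*Step 3: the correction.* Let $\chi$ be a smooth function on $\mathbb C^2$, equal to $1$ for $|y-x|\le r$ and to $0$ for $|y-x|\ge2r$. The function $F_\lambda=(\chi k_\lambda/\omega)\circ\kappa^{-1}$, extended by $0$, is smooth with compact support. The form $\bar\partial F_\lambda$ is supported in $\kappa(\Sigma)$, and (9) gives
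$$|\bar\partial F_\lambda|\,e^{-\lambda v}\le C\lambda^2e^{-\lambda r^2/2}.$$
Solve $\bar\partial u_\lambda=\bar\partial F_\lambda$ with the estimate (5) for $\Phi=2\lambda v$. Then $F_\lambda-u_\lambda$ is entire, so $u_\lambda$ is smooth. By (6) and the choice of $\eta$, for real $y$,
$$|u_\lambda(\kappa(y))|\le\begin{cases}C\lambda^2e^{-\lambda r^2/4}&\text{if }\operatorname{dist}(y,S)\le\eta,\\ Ce^{C\lambda}&\text{in all cases.}\end{cases}\tag{10}$$

*Step 4: conclusion.* Applying (8) to $h=F_\lambda-u_\lambda$ gives
$$\int_{\mathbb R^2} g\chi k_\lambda=\int_{\mathbb R^2} g\,\omega\,(u_\lambda\circ\kappa).$$
By (10), the right side is bounded by the right side of (7). For real $y$ we have
$$\big|g(y)\chi(y)e^{-\lambda|y-x|^2}-g(x)\big|\le C\big(|y-x|^H+\lambda|y-x|^2\big).$$
Integrating against $\lambda^2|\psi(\lambda(y-x))|$ shows that the left side equals $g(x)+O(\lambda^{-H})$. □

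*Proof of Theorem 3.1.* We may assume $T\neq0$. Let $S=\operatorname{supp}T$, let $x\notin S^*$, and take $\eta$ from Lemma A.2. If $\rho$ is smooth and supported in $B(0,\eta)$, then $T*\rho$ is smooth, has polynomial growth and has spectrum in $\mathcal C$. It vanishes at distance greater than $\eta$ from $S$.

Applying (7) to a multiple of $T*\rho$ and letting $\lambda\to\infty$, we get $(T*\rho)(x)=0$. As $\rho$ is arbitrary, $x\notin S$. Thus
$$S\subset S^*.\tag{11}$$
Choose a dense sequence $(x_n)$ in $S$, and let $\mu_n$ be given by Lemma A.1 at $x_n$. Then $\sum_n2^{-n}\mu_n$ is a lighthouse measure with support $S$. □

*Proof of Theorem 3.2.* Suppose that $x\notin\mathcal D(K)$. By (2), some $g\in\mathcal H$ vanishes near $K$ and satisfies $g(x)\ne0$. Theorem 3.1, applied to $g$, gives the required measure. Taking $S=\operatorname{supp}g$ in (11), we also record that
$$x\notin\mathcal D(K)\ \Longrightarrow\ x\in S^*\text{ for some closed set }S\text{ disjoint from }K.\tag{12}$$

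Conversely, let $\mu$ be as in the statement. We must turn it into an element of $\mathcal H$ without losing its zeros near $K$.

We first write $\mu=F+\overline F$, where $F$ is tempered with spectrum in $Q$. Let $\chi$ be real, smooth and homogeneous of degree $0$ on $\mathbb R^2\setminus\{0\}$, vanishing near $-Q\setminus\{0\}$, with $\chi(\xi)+\chi(-\xi)=1$. By Taylor's formula, multiplication by $\chi$ is continuous for the Schwartz topology on the functions that vanish near $0$. By the Hahn–Banach theorem, $\chi\widehat\mu$ therefore extends across the origin to a tempered distribution $\widehat F_0$, supported in $Q$. The distribution $\mu-F_0-\overline{F_0}$ has spectrum in $\{0\}$, so it is a real polynomial. Adding half of it to $F_0$ gives $F$.

Next, choose a smooth $\rho\ge0$ with $\rho(0)>0$ and with support so small that $\mu*\rho$ vanishes on a bounded open set $V\supset K$. Note that $(\mu*\rho)(x)>0$. Let $R$ exceed both coordinates of every point of $V\cup\{x\}$. With principal branches, set
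$$G(a)=\exp\big(-(R-a)^{1/4}-(R-a)^{-1/4}\big),\qquad a\in\mathbb H^+ .$$
Both powers have argument in $[-\pi/4,\pi/4]$. So $G$ is bounded and holomorphic, and its boundary value is a Schwartz function with spectrum in $[0,\infty)$. Moreover $G>0$ on $(-\infty,R)$. Define
$$g(a,b)=2\Re\big[(F*\rho)(a,b)\,G(a)G(b)\big].$$
The bracket is a Schwartz function with spectrum in $Q+Q=Q$, so $g\in\mathcal H$ by (4). For $a,b<R$ we have $g=G(a)G(b)\,(\mu*\rho)$. Hence $g=0$ on $V$ and $g(x)>0$, and (2) gives $\varepsilon(x|V)>0$. □

### A.2. An operator model

To compute $\mathcal D(K)$, we turn points of the hull into self-adjoint pencils. The unitary operator below comes from the Berger–Coburn–Lebow model of two commuting isometries [5]. A similar construction describes distinguished varieties in [1].

**Lemma A.3.** *Let $x\in S^*$ and $(a^*,b^*)\in\mathbb R^2\setminus S$. Let $m_1,m_2$ be real Möbius maps that preserve $\mathbb H^+$, with poles $a^*$ and $b^*$. There is a bounded self-adjoint operator $\mathsf A=(\mathsf A_{jk})$ on a direct sum of two Hilbert spaces such that the pencil*
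$$L(a,b)=\operatorname{diag}(m_1(a),m_2(b))-\mathsf A\qquad(a\ne a^*,\ b\ne b^*)$$
*is invertible at real points outside $S$, and is not invertible at $x$ if it is defined there. Moreover, $m_1(a)-\mathsf A_{11}$ is invertible whenever $a\ne a^*$ and $(a,b^*)\notin S$.*

*Proof. Step 1: a unitary pencil.* Let $\zeta\in Y\setminus\mathbb T^2$ have representing measure $\sigma$, and let $\mathcal M$ be the closure of the polynomials in $L^2(\sigma)$. Put $\mathcal W_1=\mathcal M\ominus w\mathcal M$ and $\mathcal W_2=\mathcal M\ominus z\mathcal M$. Since multiplications by $z$ and $w$ are commuting isometries,
$$\mathcal M\ominus zw\mathcal M=\mathcal W_1\oplus w\mathcal W_2=z\mathcal W_1\oplus\mathcal W_2 .$$
So the relation $f_1+wf_2=zh_1+h_2$ defines a unitary operator $\mathsf U:(f_1,f_2)\mapsto(h_1,h_2)$ on $\mathcal W_1\oplus\mathcal W_2$. For $(z_0,w_0)\in\mathbb C^2$, set
$$\Lambda(z_0,w_0)(f_1,f_2)=(e_1,e_2):=(f_1-z_0h_1,\ h_2-w_0f_2).$$
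Then
$$(w-w_0)f_2-(z-z_0)h_1=e_2-e_1.\tag{13}$$

*Step 2: $\Lambda(\zeta)$ is not onto.* For $(z_0,w_0)=\zeta$, integrating (13) gives $\int(e_2-e_1)d\sigma=0$. This linear condition is not trivial. Indeed, suppose that $|\zeta_1|<1$, the case $|\zeta_2|<1$ being symmetric. Then $1\notin z\mathcal M$, because $1=zf$ would give $1=\zeta_1\int f\,d\sigma$ with $\|f\|=1$. The projection $e_2$ of $1$ on $\mathcal W_2$ thus satisfies $\int e_2\,d\sigma=\|e_2\|^2>0$.

*Step 3: $\Lambda$ is invertible on $\mathbb T^2\setminus E$.* Let $(z_0,w_0)\in\mathbb T^2$ be at distance $d>0$ from $E$. Since $\langle z^nf_2,f_2\rangle=0$ for $n\ge1$, the $z$-marginal of $|f_2|^2\sigma$ is uniform. For $0<\tau\le d/2$, take the $L^2(\sigma)$ norm of (13) over $\{|z-z_0|\le\tau\}$, where $|w-w_0|\ge d/2$ almost everywhere. This gives
$$\tfrac d2\sqrt{\tau/\pi}\,\|f_2\|\le\tau\|h_1\|+\|e_2-e_1\|.$$
The same inequality holds with $f_2$ and $h_1$ exchanged. Adding the two for small $\tau$ and using $f_1=e_1+z_0h_1$, we see that $\Lambda(z_0,w_0)$ is bounded below by a constant depending only on $d$. Now
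$$\Lambda(z_0,w_0)=\operatorname{diag}(-z_0,1)\big(\mathsf U-\operatorname{diag}(\bar z_0,w_0)\big)$$
is the product of a unitary and a normal operator. Being bounded below, it is invertible.

*Step 4: passage to $x$.* Take the direct sum of these constructions over a sequence $\zeta^{(n)}\to\kappa(x)$. The bound of Step 3 does not depend on $n$, so the resulting pencil $\Lambda$ is invertible on $\mathbb T^2\setminus E$. It is not invertible at any $\zeta^{(n)}$, hence not at $\kappa(x)$. We thus have a unitary operator $\mathsf U$ such that $\mathsf U-\operatorname{diag}(\gamma(a),\gamma(b))$ is invertible for real $(a,b)\notin S$, and not at $x$.

*Step 5: Cayley transform.* The unitary operator $\mathsf U'=\operatorname{diag}(\gamma(a^*),\gamma(b^*))^{-1}\mathsf U$ does not have $1$ in its spectrum. So $\mathsf U'=\gamma(\mathsf A)$ with $\mathsf A$ bounded and self-adjoint. Consider first the maps
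$$m_1(a)=\gamma^{-1}\big(\gamma(a)/\gamma(a^*)\big),\qquad m_2(b)=\gamma^{-1}\big(\gamma(b)/\gamma(b^*)\big).$$
With $D=\operatorname{diag}(\gamma(m_1),\gamma(m_2))$ we have
$$(\mathsf U'-D)(\mathsf A-i)=(1-D)\mathsf A+i(1+D)=\operatorname{diag}\Big(\frac{2i}{m_1-i},\frac{2i}{m_2-i}\Big)L(a,b).$$
This proves the assertions on $L$. When $b=b^*$, the second row of the middle expression is $(0,2i)$, which proves the assertion on $\mathsf A_{11}$.

Any other admissible $m_1,m_2$ differ from these by increasing affine maps. These are absorbed by multiplying $\mathsf A$ on both sides by a positive diagonal matrix and adding a real diagonal matrix. □

The next lemma belongs to the theory of antitonicity of the inverse, see [4]. We include a proof.

**Lemma A.4.** *Let $(B_\tau)_{0\le\tau\le1}$ be a norm-continuous, non-decreasing path of invertible bounded self-adjoint operators. Then every self-adjoint $B$ with $B_0\le B\le B_1$ is invertible.*

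*Proof.* Replace the path by an inscribed polygon so fine that it consists of invertible operators. Differentiating the inverse along each side gives $B_1^{-1}\le B_0^{-1}$.

Let $R=(B_1-B_0)^{1/2}$ and $T=RB_0^{-1}R$. Recall that $1+MM'$ is invertible if and only if $1+M'M$ is. Hence $1+T$ is invertible, and $RB_1^{-1}R=T(1+T)^{-1}$. Therefore
$$T^2(1+T)^{-1}=R(B_0^{-1}-B_1^{-1})R\ge0,$$
which forces $1+T\ge c$ for some $c\in(0,1]$.

Since $0\le B-B_0\le R^2$, we can write $(B-B_0)^{1/2}=ZR$ with $Z$ a contraction. Then $B=B_0+RZ^*ZR$ is invertible, because
$$1+ZTZ^*\ge1-(1-c)ZZ^*\ge c.\qquad\square$$

*Proof of Proposition 4.1.* The inclusion $\subset$ follows from Theorem 3.2 and Proposition 2.3(i).

Conversely, suppose that every line through $x$ with normal in $\mathcal C$ meets $K$. By the separation theorem, $x$ lies in both $K+Q$ and $K-Q$. So there are $y',y''\in K$ with $y'\le x\le y''$ in each coordinate.

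Assume that $x\notin\mathcal D(K)$, and take $S$ from (12). Choose $(a^*,b^*)=y''+(\tau,\tau)\notin S$ with $\tau>0$. Apply Lemma A.3 with $m_1(a)=1/(a^*-a)$ and $m_2(b)=1/(b^*-b)$. Along the segment $[y',y'']\subset K$, the pencil $L$ is non-decreasing and invertible. Since $L(y')\le L(x)\le L(y'')$, Lemma A.4 shows that $L(x)$ is invertible, a contradiction. □

*Proof of Theorem 4.2.* A point outside $(I_1\cup I_2)\times(J_1\cup J_2)$ lies on a line $\{a=\mathrm{const}\}$ or $\{b=\mathrm{const}\}$ that avoids $K$. It remains to treat $x=(a,b)\in I_2\times J_2$.

Let $\ell(t)=(t-b_1)/(t-b_2)$. This map sends $\mathbb H^+$ to $\mathbb H^-$, the interval $[b_1,b_2)$ onto $(-\infty,0]$, and $J_2$ onto $[\ell(b_4),\ell(b_3)]\subset(1,\infty)$. Put
$$r_-=\frac{(a_2-a_1)(a-a_3)}{(a_3-a_1)(a-a_2)}\in[0,1),\qquad r_+=\frac{(a_4-a_2)(a-a_1)}{(a_2-a_1)(a_4-a)}\in(1,\infty].$$
A direct computation gives
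$$\frac1{r_-}=1+\frac1{p_-(a)},\quad r_+=1+\frac1{p_+(a)},\quad\frac{\ell(b_3)}{\ell(b)}=1+q_-(b),\quad\frac{\ell(b)}{\ell(b_4)}=1+q_+(b).$$
So the two inequalities of the theorem read
$$\ell(b)/r_-\le\ell(b_3)\qquad\text{and}\qquad\ell(b)/r_+\ge\ell(b_4).\tag{14}$$

*Step 1: if (14) fails, then $x\notin\mathcal D(K)$.* Suppose that the first inequality fails. Take
$$\psi(t)=k\,\frac{t-a_3'}{t-a_2'},\qquad a_2<a_2'<a_3'<a_3,$$
with $k>0$ chosen so that $\psi(a)=\ell(b)$. As $(a_2',a_3')\to(a_2,a_3)$, we have $\psi(a_1)\to\ell(b)/r_-$. Since $\psi$ increases on $I_1$, we can arrange that $\psi>\ell(b_3)$ on $I_1$.

If the second inequality fails, take instead
$$\psi(t)=k\,\frac{t-a_1'}{a_4'-t},\qquad a_1'<a_1,\quad a_4'>a_4,$$
again with $\psi(a)=\ell(b)$. Now $\psi(a_2)\to\ell(b)/r_+$ as $(a_1',a_4')\to(a_1,a_4)$, so we can arrange that $\psi<\ell(b_4)$ on $I_1$.

In both cases $\psi$ preserves $\mathbb H^+$ and is finite and positive on $I_1\cup I_2$. The graph of $\ell^{-1}\circ\psi$ therefore contains $x$ and avoids $K$. By Proposition 2.3(ii) and Theorem 3.2, $x\notin\mathcal D(K)$.

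*Step 2: reduction to an operator function.* Now assume (14), so that $a_3<a<a_4$. Suppose that $x\notin\mathcal D(K)$, and take $S$ from (12). Choose $a^*<a_1$ with $(a^*,b_2)\notin S$, and apply Lemma A.3 with $b^*=b_2$, $m_1(t)=1/(a^*-t)$ and $m_2=-\ell$. Set
$$\Psi(t)=\mathsf A_{21}\big(\mathsf A_{11}-m_1(t)\big)^{-1}\mathsf A_{12}-\mathsf A_{22}.$$
This function is holomorphic on $\mathbb H^+$, with non-negative imaginary part. By the last assertion of Lemma A.3, it extends holomorphically across $I_1$ and $I_2$. It is self-adjoint and non-decreasing on each of these intervals.

For $t\in I_1\cup I_2$ and $t'\neq b_2$, the Schur complement formula shows that $L(t,t')$ is invertible if and only if $\Psi(t)-\ell(t')$ is. Since $K\cap S=\emptyset$, we obtain:

- $\Psi(t)$ is positive and invertible for $t\in I_1\cup I_2$;
- the spectrum of $\Psi(t)$ avoids $[\ell(b_4),\ell(b_3)]$ for $t\in I_1$;
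- $\Psi(a)-\ell(b)$ is not invertible.

*Step 3: comparison across the gaps.* We claim that
$$r_-\Psi(a_1)\le\Psi(a)\le r_+\Psi(a_2).\tag{15}$$
Fix a non-zero vector $f$ and let $\psi=\langle\Psi f,f\rangle$. By the exponential representation of Aronszajn and Donoghue [3], a non-zero holomorphic function on $\mathbb H^+$ with non-negative imaginary part satisfies
$$\log\psi(z)=c_0+\int_{\mathbb R}\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\vartheta(t)\,dt,\qquad\vartheta(t)=\frac1\pi\arg\psi(t+i0)\in[0,1].$$
Here $\vartheta$ vanishes near $I_1\cup I_2$. So, for $a'\in I_1$,
$$\log\frac{\psi(a)}{\psi(a')}=\int\Big(\frac1{t-a}-\frac1{t-a'}\Big)\vartheta(t)\,dt .$$
The bracket is negative on $(a_2,a_3)$ and positive outside $[a_1,a_4]$. For $a'=a_1$, its integral over $(a_2,a_3)$ is $\log r_-$. For $a'=a_2$, its integral over $\mathbb R\setminus[a_1,a_4]$ is $\log r_+$. This proves (15).

*Step 4: conclusion.* Consider the path of operators $r\Psi(t)-\ell(b)$, where $(r,t)$ moves along the three segments
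$$(r_-,a_1)\to(1,a_1)\to(1,a_2)\to(r_+,a_2).$$
This path is non-decreasing. It consists of invertible operators, because (14) gives $\ell(b)/r\in[\ell(b_4),\ell(b_3)]$ throughout. By (15) and Lemma A.4, $\Psi(a)-\ell(b)$ is invertible. This contradicts Step 2. □

### A.3. The rate

*Proof of Theorem 5.1.* Assertion (ii) follows from Definition 2.1: for some open set $V\supset\overline U$, we have $\varepsilon(x|U_N)\ge\varepsilon(x|V)>0$.

*Upper bound in (i).* Choose an open set $V$ with $K\subset V$ and $\overline V\subset U$, and let $S=\mathbb R^2\setminus V$. By Lemma A.1 and Theorem 3.2, $x\notin S^*$.

Let $g\in\mathcal H$ vanish on $U_N$, with $\|g\|\le1$. For large $N$, every point of $V$ lies within distance $C/N$ of $U_N$. By (3), $|g|\le CN^{-H}$ on $V$ and $|g(y)|\le C(1+|y|)$ everywhere. Lemma A.2 gives
$$|g(x)|\le C\lambda^{-H}+Ce^{C\lambda}N^{-H}.$$
Take $\lambda=\frac H{2C}\log N$ and use (2).

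*Lower bound in (i).* Center the cone coordinates at $x$. For $\lambda\ge1$, set
$$F_\lambda(a,b)=\frac{1}{(1-i\lambda a)(1-i\lambda b)}\exp\Big(-\frac{\lambda a}{a+i}-\frac{\lambda b}{b+i}\Big).$$
Since $\Re\big(a/(a+i)\big)\ge0$ on $\mathbb H^+$, this is a product of two functions of the Hardy space $H^2(\mathbb H^+)$. Its spectrum therefore lies in $Q$.

We have $F_\lambda(x)=1$. For real $a$, $\Re\big(a/(a+i)\big)=a^2/(1+a^2)$. As $x\notin\overline U$, there is $c_1>0$ such that $|F_\lambda|\le e^{-c_1\lambda}$ on $U$.

Each differentiation of $F_\lambda$ costs a factor $O(\lambda)$, so $\|F_\lambda\|_{L^2}\le C\lambda^{-1}$ and $\|D^2F_\lambda\|_{L^2}\le C\lambda$. By (4) and Hölder's inequality,
$$\|\Re F_\lambda\|\le C\|F_\lambda\|_{L^2}^{(1-H)/2}\,\|D^2F_\lambda\|_{L^2}^{(1+H)/2}\le C\lambda^H .$$

It remains to cancel the small values at the pixels. In Cartesian coordinates, choose $n_0\in\mathbb Z^2$ with $2\pi n_0+[-\pi,\pi]^2\subset\mathcal C$, and let
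$$k(y)=\cos(2\pi n_0\cdot y)\,\frac{\sin\pi y_1}{\pi y_1}\,\frac{\sin\pi y_2}{\pi y_2}.$$
This function has compact spectrum in $\mathcal C$ and is bounded by $1$. It equals $1$ at the origin and vanishes on the rest of $\mathbb Z^2$. By (4), $\|k(N(\cdot-y))\|\le CN^H$. With $\lambda=(4/c_1)\log N$, the function
$$g=\Re F_\lambda-\sum_{y\in U_N}\Re F_\lambda(y)\,k\big(N(\cdot-y)\big)$$
belongs to $\mathcal H$ and vanishes on $U_N$. The sum has $O(N^2)$ terms, with coefficients at most $N^{-4}$ in modulus. Hence $g(x)\ge1/2$ and $\|g\|\le C(\log N)^H$ for large $N$. The lower bound follows from (2). □

## References

[1] J. Agler and J. E. McCarthy. Distinguished varieties. *Acta Math.*, 194:133–153, 2005.

[2] L. Alon and M. Kummer. Periodic hypersurfaces and Lee–Yang polynomials. arXiv:2507.16029, 2025.

[3] N. Aronszajn and W. F. Donoghue. On exponential representations of analytic functions in the upper half-plane with positive imaginary part. *J. Analyse Math.*, 5:321–388, 1956/57.

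[4] J. Behrndt, S. Hassi, H. de Snoo, and H. L. Wietsma. Antitonicity of the inverse for selfadjoint matrices, operators, and relations. *Proc. Amer. Math. Soc.*, 142:2783–2796, 2014.

[5] C. A. Berger, L. A. Coburn, and A. Lebow. Representation and index theory for C\*-algebras generated by commuting isometries. *J. Funct. Anal.*, 27:51–99, 1978.

[6] L. Bergqvist. Necessary conditions on the support of RP-measures. arXiv:2304.03072, 2023.

[7] H. Biermé, P. Carré, C. Lacaux, and C. Launay. Gaussian random fields and monogenic images. Preprint.

[8] H. Biermé, L. Moisan, and F. Richard. A turning-band method for the simulation of anisotropic fractional Brownian fields. *J. Comput. Graph. Statist.*, 24(3), 2015.

[9] J. Bros, A. Messiah, and R. Stora. A problem of analytic completion related to the Jost–Lehmann–Dyson formula. *J. Math. Phys.*, 2:639–651, 1961. (A complex-analytic treatment of the problem of [15, 12].)

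[10] A. Bonami and A. Estrade. Anisotropic analysis of some Gaussian models. *J. Fourier Anal. Appl.*, 9, 2003.

[11] H.-J. Borchers. Über die Vollständigkeit lorentzinvarianter Felder in einer zeitartigen Röhre. *Nuovo Cimento*, 19:787–793, 1961.

[12] F. J. Dyson. Integral representations of causal commutators. *Phys. Rev.*, 110:1460–1464, 1958.

[13] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*. North-Holland, third edition, 1990.

[14] L. Hörmander and J. Wermer. Uniform approximation on compact sets in $\mathbb C^n$. *Math. Scand.*, 23:5–21, 1968.

[15] R. Jost and H. Lehmann. Integral-Darstellung kausaler Kommutatoren. *Nuovo Cimento*, 5:1598–1610, 1957.

[16] R. Lachièze-Rey. Maximal rigidity of random measure and uniqueness pairs: stealthy processes, quasicrystals and periodicity. arXiv:2512.10686, 2025.

[17] C. Laurent and M. Léautaud. Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. *J. Eur. Math. Soc.*, 21:957–1069, 2019.

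[18] A. Luger and M. Nedic. Geometric properties of measures related to holomorphic functions having positive imaginary or real part. *J. Geom. Anal.*, 31:2611–2638, 2021.

[19] Y. Meyer. Multidimensional crystalline measures. *Trans. R. Norw. Soc. Sci. Lett.*, 2023.

[20] L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 27:309–330, 1978.

[21] V. S. Vladimirov. *Methods of the Theory of Functions of Many Complex Variables*. MIT Press, 1966.
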